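# COMPLEMENTARITY FUNCTIONS THAT PRESERVE STRONG REGULARITY AND HAVE A SMOOTH MERIT FUNCTION EXIST EXACTLY ON SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Fischer–Burmeister and Kanzow–Kleinmichel functions turn a complementarity problem over the orthant into an equation whose merit function is smooth and whose generalized Jacobians are nonsingular at every strongly regular solution. We determine the proper cones on which this is possible with one locally Lipschitz function serving all continuously differentiable problems, monotone or not, written with slack variables. For the B-subdifferential, they are exactly the symmetric cones, up to linear isomorphism. For Clarke's generalized Jacobian they are exactly the simplicial cones, even if no smooth merit function is required. Symmetric cones are also characterized by analogous properties of smoothing functions and of barriers. On every nonsimplicial symmetric cone the usual Jordan-algebraic Fischer–Burmeister function fails the requirement, and we construct an extension of the Kanzow–Kleinmichel class that meets it.

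**Key Words:** Complementarity problems, strong regularity, generalized Jacobians, symmetric cones, smoothing, Newton's method.

## 1 Introduction

Let $K\subset\mathbb R^n$ be a proper cone (closed, convex, pointed, with interior points), let $K^*$ be its dual, and let $F:\mathbb R^n\to\mathbb R^n$ be a $C^1$ mapping. The *complementarity problem* CP($F$) asks for an $x$ such that $(x,F(x))$ belongs to

$$\Gamma:=\{(x,y)\mid x\in K,\ y\in K^*,\ x^Ty=0\}.$$

A *C-function* is a mapping $\Phi:\mathbb R^{2n}\to\mathbb R^n$ with zero set $\Gamma$. It converts CP($F$) into the equation $\Phi(x,F(x))=0$ or, with slack variables, into

$$\Theta_F(x,y):=\begin{pmatrix}\Phi(x,y)\\F(x)-y\end{pmatrix}=0.$$

One example is the natural residual $x-\Pi(x-y)$, where $\Pi$ projects onto $K$. On the orthant one can also apply

$$\varphi_\lambda(a,b)=\sqrt{(a-b)^2+\lambda ab}-a-b,\qquad\lambda\in(0,4),\tag{1}$$

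to each component. This is the class of Kanzow and Kleinmichel [14], and $\lambda=2$ gives the Fischer–Burmeister function [8].

Two facts carry the convergence theory in [14]. The merit function is $C^1$ (Theorem 3.1 there), and all generalized Jacobians are nonsingular at solutions that are strongly regular in the sense of Robinson [21] (Theorem 2.8 there). The second fact needs no monotonicity. It comes from Proposition 2.7 there, which describes P-matrices $M$ through the nonsingularity of $D_a+D_bM$ for certain diagonal $D_a,D_b$.

We say that a locally Lipschitz C-function *preserves strong regularity in the B-sense* if all elements of the B-subdifferential $\partial_B\Theta_F(x^*,F(x^*))$ are nonsingular, for every $F$ and every strongly regular solution $x^*$ of CP($F$). Preservation *in Clarke's sense* is defined with $\partial\Theta_F$ instead.

Functions of type (1) have been extended to second-order and general symmetric cones [3, 9, 11], and smoothing methods exist for general convex sets [13]. The nonsingularity results for these methods that we know of assume monotonicity or P-type conditions [4, 9], or concern KKT systems of optimization problems [1]; see also [23]. Each of the two facts alone is available on every cone. The D-gap function is a smooth merit function [19], and the natural residual preserves strong regularity in the B-sense, cf. [18]. We are not aware of an earlier result that restricts the cones on which both can hold.

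We call $K$ *symmetric* if it is linearly isomorphic to a homogeneous self-dual cone, and *simplicial* if it is linearly isomorphic to $\mathbb R^n_+$. Our main results, for proper cones and locally Lipschitz C-functions, are the following.

- A C-function with $\|\Phi\|^2\in C^1$ that preserves strong regularity in the B-sense exists if and only if $K$ is symmetric. Corresponding statements hold without slack variables, for smoothing functions and for barriers (Theorem 4.2).
- A C-function that preserves strong regularity in Clarke's sense exists if and only if $K$ is simplicial (Theorem 4.3).
- For variational inequalities over a full-dimensional polytope, with auxiliary variables allowed, preservation in Clarke's sense is possible if and only if the polytope is simple (Theorem 4.4).

The first result resembles the theorem that self-scaled barriers exist exactly on symmetric cones [12, 17]. Self-scaledness, however, is an algebraic identity, whereas we only ask that certain linear systems be nonsingular. Concerning the second result, Lipschitz homeomorphisms with singular Clarke Jacobians are well known [15]. The new point is that no choice of C-function avoids this defect.

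Section 2 studies the analogue of the pairs $(D_a,D_b)$ on an arbitrary cone. Section 3 constructs a C-function for symmetric cones. Section 4 proves the characterizations, and Section 5 gives examples.

As to notation, $\partial_BG(x)$ is the set of limits of Jacobians of a locally Lipschitz mapping $G$ along sequences tending to $x$, and $\partial G(x)$ is its convex hull [5]. Matrices in $\mathbb R^{n\times2n}$ are written $J=(A,B)$ with square blocks, and $\operatorname{row}J:=\{(A^T\xi,B^T\xi)\mid\xi\in\mathbb R^n\}$. The element of $\partial\Theta_F$ belonging to $(A,B)\in\partial\Phi$ is nonsingular exactly when $A+BF'(x)$ is. All existence statements are invariant under the coordinate changes $(x,y)\mapsto(Tx,T^{-T}y)$.

## 2 Properties of Regular Matrices

A solution $x^*$ of CP($F$) is *strongly regular* if, for all small $q$, the problem with the mapping $F(x^*)+F'(x^*)(x-x^*)+q$ has exactly one solution near $x^*$, and this solution is Lipschitz in $q$.

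We call a matrix $M$ *regular* if CP($Mx+q$) has exactly one solution for every $q$, and this solution is Lipschitz in $q$. The origin is then a strongly regular solution of CP($Mx$). On the orthant, the regular matrices are the P-matrices.

By Moreau's decomposition, $z\mapsto(\Pi(z),\Pi(z)-z)$ is a bijection from $\mathbb R^n$ onto $\Gamma$, with inverse $(x,y)\mapsto x-y$. In this parametrization, $Mx-y$ becomes Robinson's normal map [22]

$$N_M(z):=M\Pi(z)+z-\Pi(z).$$

Solutions of CP($Mx+q$) correspond to solutions of $N_M(z)=-q$.

**Lemma 2.1** *The matrix $M$ is regular if, for some $\kappa$,*

$$\|x-x'\|\le\kappa\|y-y'-M(x-x')\|\qquad\text{for all }(x,y),(x',y')\in\Gamma.\tag{2}$$

**Proof.** From (2) we get $\|z-z'\|\le\kappa'\|N_M(z)-N_M(z')\|$ for some $\kappa'$. Thus $N_M$ is injective and has closed range. The range is open by invariance of domain. So $N_M$ is bijective with a Lipschitz inverse. □

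The next lemma supplies regular matrices that need not be monotone, however complicated the boundary of $K$ is.

**Lemma 2.2** *Suppose that $\det M>0$ and that $u^TMu>0$ for every $u\ne0$ outside $\operatorname{int}K\cup(-\operatorname{int}K)$. Then $M$ satisfies (2).*

**Proof.** Otherwise, since $\Gamma$ is a cone, there are $(x^k,y^k),(\bar x^k,\bar y^k)\in\Gamma$ and a unit vector $u$ with

$$x^k-\bar x^k\to u,\qquad y^k-\bar y^k\to Mu.$$

Because $(x^k-\bar x^k)^T(y^k-\bar y^k)\le0$, we have $u^TMu\le0$. Exchanging the two sequences if necessary, we obtain $u\in\operatorname{int}K$.

For large $k$, this gives $x^k\in\operatorname{int}K$ and hence $y^k=0$. Consequently $a:=-Mu\in K^*$. Moreover $a\neq0$, so $u^TMu=-a^Tu<0$.

The hyperplane $a^\perp$ meets neither $\operatorname{int}K$ nor $-\operatorname{int}K$. Hence the quadratic form of $M$ is positive definite on it. Let the columns of $S$ be $u$ followed by a basis of $a^\perp$. The first column of $S^TMS$ is $(u^TMu,0,\dots,0)^T$, and the trailing block has positive determinant. Therefore $\det M<0$, a contradiction. □

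**Lemma 2.3** *Suppose that $p^Tw<0$, or that $w\in\operatorname{int}K$ and $p\notin K^*$. Then some matrix $M$ satisfies $M^Tw=-p$ and the assumptions of Lemma 2.2.*

**Proof.** If $p^Tw<0$, take the symmetric positive definite matrix

$$M=-\frac{pp^T}{p^Tw}+I-\frac{ww^T}{\|w\|^2}.$$

Otherwise $\alpha:=p^Tw\ge0$, and there is $v\in\operatorname{int}K$ with $\gamma:=-p^Tv>0$. The vectors $w,v$ are linearly independent. Complete them to a basis matrix $S=(w,v,f_3,\dots,f_n)$ with $p^Tf_j=0$. For $t>0$, define $M$ by

$$S^TMS=\begin{pmatrix}-\alpha&\gamma&0\\-\gamma-t&1&0\\0&0&t^2I\end{pmatrix}.$$

The first row says that $M^Tw=-p$, and the determinant is positive for large $t$. The quadratic form of $M$ at $S\xi$ is

$$Q_t(\xi)=-\alpha\xi_1^2-t\xi_1\xi_2+\xi_2^2+t^2\sum_{j\ge3}\xi_j^2.$$

Let $\xi$ be a limit, as $t\to\infty$, of unit vectors at which $Q_t\le0$. Division by $t^2$ gives $\xi_j=0$ for $j\ge3$. Dropping the nonnegative terms and dividing by $t$ gives $\xi_1\xi_2\ge0$. Thus $S\xi$ lies in the open set $\operatorname{int}K\cup(-\operatorname{int}K)$. By compactness, $M$ has the required property for large $t$. □

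We call $J=(A,B)$ *safe* if $A+BM$ is nonsingular for every regular $M$. We call an $n$-dimensional subspace $L\subset\mathbb R^{2n}$ *admissible* if every $(p,w)\in L$ satisfies

$$p^Tw\ge0,\qquad w\in\operatorname{int}K\Rightarrow p\in K^*,\qquad p\in\operatorname{int}K^*\Rightarrow w\in K.\tag{3}$$

Limits of admissible subspaces are admissible.

**Proposition 2.4** *If $J$ is safe, then $\operatorname{row}J$ is admissible.*

**Proof.** The identity matrix is regular, so $J$ has rank $n$. Every nonzero $(p,w)\in\operatorname{row}J$ satisfies $p+M^Tw\ne0$ for all regular $M$. Lemmas 2.1–2.3 therefore give the first two conditions in (3).

Suppose that $p\in\operatorname{int}K^*$ and $w\notin K$. Applied to $K^*$, the lemmas give a nonsingular $\tilde M$ with $\tilde M^Tp=-w$ and

$$\|y-y'\|\le\kappa\|x-x'-\tilde M(y-y')\|\quad\text{on }\Gamma.$$

Then $M:=\tilde M^{-1}$ satisfies (2), with another constant, and $M^Tw=-p$. This is a contradiction. □

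**Proposition 2.5** *Let $L$ be admissible and contain a point $(p,w)\in\operatorname{int}K^*\times\operatorname{int}K$. Then $L=\{(Hu,u)\mid u\in\mathbb R^n\}$ for a nonsingular matrix $H$ with*

$$HK=K^*,\qquad Hw=p,\qquad H+H^T\text{ positive semidefinite}.\tag{4}$$

**Proof.** If $(p',0)\in L$, then (3) gives $p+tp'\in K^*$ for all real $t$, so $p'=0$. In the same way, $(0,w')\in L$ forces $w'=0$. Hence $L$ is the graph of a nonsingular $H$. The conditions (3) now give semidefiniteness, $HK\subset K^*$ and $H^{-1}K^*\subset K$. □

By duality, $HK=K^*$ is equivalent to $H^TK=K^*$. If $A$ and $B$ are nonsingular, the row space of $(A,B)$ is the graph of $H=A^TB^{-T}$. So (3) also yields

$$(A,B)\text{ safe with }A,B\text{ nonsingular}\quad\Longrightarrow\quad B^{-1}AK=K^*.\tag{5}$$

The main result of this section uses two classical facts about a Lie algebra $\mathfrak g$ of real $n\times n$ matrices with solvable radical $\mathfrak r$.

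- The ideal $\mathfrak n:=[\mathfrak g,\mathfrak r]$ consists of nilpotent matrices, and every product of $n$ of its elements vanishes. If $\mathfrak n=0$, then $\mathfrak g$ is the direct sum of its center and a semisimple algebra [2, Chapter I, §§4–6].
- A semisimple matrix algebra is closed under adjoints for a suitable inner product [16].

The last two steps of the proof follow the classical argument, associated with Vinberg, that a homogeneous cone with reductive automorphism group is self-dual.

**Theorem 2.6** *If every point of $\operatorname{int}K^*\times\operatorname{int}K$ lies in an admissible subspace, then $K$ is symmetric.*

**Proof.** *Step 1: Homogeneity.* Fix $p\in\operatorname{int}K^*$. For $w,w'\in\operatorname{int}K$, take $H,H'$ as in (4). Then $(H')^{-1}H$ is an automorphism of $K$ sending $w$ to $w'$. So $K$ is homogeneous, and so is $K^*=HK$. Since $\operatorname{int}K$ is connected, the identity component $\mathcal G$ of $\operatorname{Aut}(K)$ is already transitive on it. Let $\mathfrak g$ be its Lie algebra.

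*Step 2: $\mathfrak n=0$.* Fix one $H$ as in (4). We first note that

$$u^THu>0\qquad\text{for all }u\in K\setminus\{0\}.\tag{6}$$

Indeed, $u^THu=0$ and semidefiniteness would give $Hu=-H^Tu\in K^*\cap(-K^*)=\{0\}$.

Both $X\mapsto HXH^{-1}$ and $X\mapsto-X^T$ are isomorphisms from $\mathfrak g$ onto the Lie algebra of $\operatorname{Aut}(K^*)$. The definition of $\mathfrak n$ is intrinsic, so $H\mathfrak nH^{-1}=\mathfrak n^T$.

Suppose that $\mathfrak n\ne0$. There are $u\in K$ and $X\in\mathfrak n$ with $Xu\ne0$. If $m$ is maximal with $X^mu\ne0$, then

$$X^mu=\lim_{t\to\infty}m!\,t^{-m}e^{tX}u\in K.$$

Replace $u$ by $X^mu$, and repeat as long as $\mathfrak nu\neq0$. Since long products in $\mathfrak n$ vanish, this ends with a nonzero $u\in K$ such that $\mathfrak nu=0$ and $u=Xu'$ for some $X\in\mathfrak n$. Write $X^TH=HY$ with $Y\in\mathfrak n$. Then $u^THu=u'^THYu=0$, contrary to (6).

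*Step 3: A suitable inner product.* We now have $\mathfrak g=\mathfrak z\oplus\mathfrak s$, with $\mathfrak z$ central and $\mathfrak s$ semisimple. Given $Z\in\mathfrak z$ and $w\in\operatorname{int}K$, choose $c>0$ with $cw\pm Zw\in K$. As $Z$ commutes with the transitive group $\mathcal G$, we get $cx\pm Zx\in K$ for all $x\in K$. Thus every generator of an extreme ray is an eigenvector of $Z$. It follows that $\mathbb R^n$ is the direct sum of the joint real eigenspaces of $\mathfrak z$. These are invariant under $\mathfrak s$.

Take an inner product for which $\mathfrak s$ is closed under adjoints. Keep it on each joint eigenspace, and declare different eigenspaces orthogonal. This leaves the adjoints of elements of $\mathfrak s$ unchanged and makes the elements of $\mathfrak z$ self-adjoint. So $\mathfrak g$ is closed under adjoints.

*Step 4: Self-duality.* Let $K'$ be the dual of $K$ for the new inner product. It is linearly isomorphic to $K^*$, hence homogeneous, and its automorphism group has Lie algebra $\mathfrak g$. Therefore $\operatorname{int}K$ and $\operatorname{int}K'$ are both orbits of $\mathcal G$. If they were disjoint, separation would give a nonzero vector in $K'\cap(-K)$, whose squared length would be nonpositive. Hence $K=K'$. □

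## 3 Properties of an Equation Operator on Symmetric Cones

In this section $K$ is symmetric. By the Koecher–Vinberg theorem [7], we may take it to be the cone of squares of a Euclidean Jordan algebra with unit $e$ and rank $r$. We use the inner product $\operatorname{tr}(x\circ y)/r$, so that $K^*=K$ and $\|e\|=1$.

Every $z$ has a spectral decomposition $\sum z_ic_i$, and the frame $c_1,\dots,c_r$ defines an orthogonal Peirce decomposition $\bigoplus_{i\le j}V_{ij}$. For positive $a_1,\dots,a_r$, the operator that multiplies $V_{ij}$ by $a_ia_j$ is a symmetric automorphism of $K$ [7].

Fix $\lambda\in(0,4)$, put $\tau:=\sqrt\lambda/2<1$, and consider the Chen–Harker–Kanzow–Smale smoothing of the projection,

$$\pi(z,\rho):=\tfrac12\Big(z+\sqrt{z^2+\lambda\rho^2e}\Big),\qquad\pi(z,0)=\Pi(z).$$

We take the following facts from Sun and Sun [24].

**(F1)** For $\rho>0$, the derivative $\pi_z(z,\rho)$ multiplies $V_{ij}$ by the divided difference of $f_\rho(t):=\frac12(t+\sqrt{t^2+\lambda\rho^2})$ at $z_i,z_j$.

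**(F2)** Let $V_0$ be the subalgebra formed by the $V_{ij}$ with $z_i=z_j=0$. The directional derivative $\Pi'(z;\cdot)$ projects the $V_0$-component onto the cone of squares of $V_0$. It multiplies each other Peirce component by the divided difference of $f_0$ at $z_i,z_j$.

**(F3)** The mapping $\pi$ is strongly semismooth at $(z^*,0)$. In particular, for $\rho>0$,

$$\pi(z,\rho)-\Pi(z^*)-\pi'(z,\rho)(z-z^*,\rho)=O(\|z-z^*\|^2+\rho^2).$$

By (F1), $\pi$ is nonexpansive in $z$. By the spectral decomposition, it is $\tau$-Lipschitz in $\rho$. The contraction principle therefore defines $s=s(x,y)$ and $\Phi_\lambda$ through

$$s=\pi(x-y,\|s\|)-x,\qquad\Phi_\lambda(x,y):=(2-\lambda/2)\,s.\tag{7}$$

An evaluation needs one spectral decomposition and the solution of a scalar equation for $\|s\|$. Smoothing methods commonly couple their parameter to the residual [20]. In (7) the coupling is part of the function.

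**Lemma 3.1** *The following statements hold.*

*(a) $\Phi_\lambda$ is a Lipschitz C-function, and*

$$(1-\tau)\|s\|\le\|x-\Pi(x-y)\|\le(1+\tau)\|s\|.$$

*(b) Outside $\Gamma$, the mapping $s$ is smooth and*

$$s'=-(I-E)^{-1}(I-P,\ P),\tag{8}$$

*where $P=\pi_z$ and $E=\pi_\rho s^T/\|s\|$ are evaluated at $(x-y,\|s\|)$, and $\|E\|\le\tau$.*

*(c) $\|\Phi_\lambda\|^2$ is $C^1$.*

*(d) Every element of a B-subdifferential of $s$ is a limit of matrices (8).*

*(e) For $K=\mathbb R_+$, we have $\Phi_\lambda=\varphi_\lambda$.*

**Proof.** Part (a) follows from the contraction property and $\|s+x-\Pi(x-y)\|\le\tau\|s\|$. Part (b) follows from the implicit function theorem. For (c), the gradient of $\|s\|^2$ is zero on $\Gamma$, and outside $\Gamma$ it is continuous and of size $O(\|s\|)$.

For (d), we must examine the points $(x,y)\in\Gamma$. Put $z=x-y$. If no $z_i$ vanishes, then $\pi$ is locally a smooth function of $(z,\rho^2)$, so $s$ is smooth near $(x,y)$. Since $\Gamma$ has no interior points, $s'(x,y)$ is a limit of matrices (8). If $z_i=0$, then $(x+tc_i,y)$ and $(x,y+tc_i)$ lie in $\Gamma$ for $t\ge0$. A derivative of $s$ would thus annihilate $(c_i,c_i)$. But the natural residual at $(x+tc_i,y+tc_i)$ is $tc_i$. By (a), $s$ is not differentiable at $(x,y)$.

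For (e), equation (7) reads $2s+a+b=\sqrt{(a-b)^2+\lambda s^2}$. The difference of its two sides increases with $s$. Hence $s$ is the larger root of

$$(4-\lambda)s^2+4(a+b)s+4ab=0.$$

This root is $2\varphi_\lambda(a,b)/(4-\lambda)$. □

The next lemma combines scaling by an automorphism with splitting into positive and negative parts. This device is familiar from work on unique solvability over symmetric cones [10, 11].

**Lemma 3.2** *Let $P=(I+G^2)^{-1}$, where $G$ is a symmetric automorphism of $K$. For every $d$ there are $h,h'$ with*

$$h-h'=d,\qquad\Pi(h)-\Pi(h')=Pd.$$

*Consequently $(I-P,P)$ is safe. Every $\pi_z(z,\rho)$ with $\rho>0$ has this form.*

**Proof.** Put $u=Pd$ and write $Gu=v_+-v_-$ with $(v_+,v_-)\in\Gamma$. Both $(G^{-1}v_+,Gv_-)$ and $(G^{-1}v_-,Gv_+)$ belong to $\Gamma$. Set

$$h=G^{-1}v_+-Gv_-,\qquad h'=G^{-1}v_--Gv_+.$$

Then $\Pi(h)-\Pi(h')=u$ and $h-h'=u+G^2u=d$.

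If $M$ is regular and $d\ne0$, then $(MP+I-P)d=N_M(h)-N_M(h')\ne0$. Safety follows from

$$\det(I-P+PM)=\det(I-P+MP).\tag{9}$$

Finally, put $\mu=\lambda\rho^2/4$ and $\xi_i=f_\rho(z_i)>0$. Then $z_i=\xi_i-\mu/\xi_i$, so the divided differences in (F1) are $(1+\mu/(\xi_i\xi_j))^{-1}$. We may therefore take the automorphism $G$ with $a_i=(\sqrt\mu/\xi_i)^{1/2}$. □

**Theorem 3.3** *$\Phi_\lambda$ preserves strong regularity in the B-sense.*

**Proof.** Let $x^*$ be strongly regular, $M=F'(x^*)$ and $z^*=x^*-F(x^*)$. Strong regularity gives $\|z-z'\|\le\kappa\|N_M(z)-N_M(z')\|$ near $z^*$, and hence

$$\|h-h'\|\le\kappa\|N_M'(z^*;h)-N_M'(z^*;h')\|\qquad\text{for all }h,h'.\tag{10}$$

By Lemma 3.1 and (9), it suffices to show that $MP+I-P$ is nonsingular whenever $P=\lim\pi_z(z^k,\rho_k)$ with $z^k\to z^*$ and $0<\rho_k\to0$.

Pass to a subsequence on which the frames, the eigenvalues $z_i^k$ and the multipliers $p_{ij}^k$ from (F1) converge. The limit frame is a frame of $z^*$, and $P$ multiplies its Peirce spaces by $\lim p_{ij}^k$. On $V_0^\perp$, the operator $P$ thus agrees with $\Pi'(z^*;\cdot)$.

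Let $P^k$ agree with $P$ on $V_0^\perp$ and multiply each $V_{ij}\subset V_0$ by $p_{ij}^k$. Lemma 3.2 applies to the restriction of $P^k$ to the algebra $V_0$. Together with (F2), it provides for each $d$ vectors $h,h'$ with

$$h-h'=d,\qquad\Pi'(z^*;h)-\Pi'(z^*;h')=P^kd.$$

Now (10) gives $\|d\|\le\kappa\|(MP^k+I-P^k)d\|$. Let $k\to\infty$. □

Since $\Phi_\lambda(x,F(x))$ is $C^1$ at every nonsolution, the ordinary Newton method applies to it.

**Corollary 3.4** *Let $x^*$ be strongly regular. Started sufficiently close to $x^*$, Newton's method for $\Phi_\lambda(x,F(x))=0$ is well defined. It either terminates at $x^*$ or converges to $x^*$ Q-superlinearly. The rate is Q-quadratic if $F'$ is locally Lipschitz.*

**Proof.** The solution $x^*$ is isolated [21]. By Theorem 3.3 and compactness, the inverse Newton matrices are bounded near $x^*$.

Put $\Delta x=x-x^*$ and $\Delta y=F(x)-F(x^*)$. Since $\rho=\|s\|=O(\|\Delta x\|)$ and $\pi_\rho\,\rho=Es$, fact (F3) gives

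$$s+\Delta x=P(\Delta x-\Delta y)+Es+O(\|\Delta x\|^2).$$

By (8), $s=s'\cdot(\Delta x,\Delta y)+O(\|\Delta x\|^2)$. The error after one Newton step is therefore $O(\|\Delta x\|^2+\|\Delta y-F'(x)\Delta x\|)$. This gives both rates. □

## 4 Characterization of the Cones

We return to an arbitrary proper cone. To apply Theorem 2.6, we need Jacobians whose row spaces contain a prescribed point $(p,w)\in\operatorname{int}K^*\times\operatorname{int}K$. We find them by minimizing

$$\ell(x,y):=p^Tx+w^Ty,$$

which is positive on $\Gamma\setminus\{0\}$.

**Lemma 4.1** *Let $\Phi$ be a locally Lipschitz C-function, let $\psi=\frac12\|\Phi\|^2$, and let $(p,w)\in\operatorname{int}K^*\times\operatorname{int}K$.*

*(a) If all elements of $\partial\Phi(0)$ have rank $n$, then $(p,w)\in\operatorname{row}J$ for some $J\in\partial\Phi(0)$.*

*(b) If $\psi$ is $C^1$, the same holds with $\partial_B$ in place of $\partial$.*

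**Proof.** Let $\zeta^k$ minimize $\ell+k\psi$ on the closed unit ball. The minimum is nonpositive, so every cluster point lies in $\Gamma$ and has $\ell\le0$. Thus $\zeta^k\to0$. For large $k$, the optimality condition and the chain rule [5, Theorem 2.6.6] give

$$(p,w)=-kJ_k^T\Phi(\zeta^k)\qquad\text{for some }J_k\in\partial\Phi(\zeta^k).\tag{11}$$

A subsequence of $J_k$ converges to some $J\in\partial\Phi(0)$. Since $J$ has full rank, the vectors $k\Phi(\zeta^k)$ are bounded along it. This proves (a).

If $\psi$ is $C^1$, then $\nabla\psi(\zeta)=J^T\Phi(\zeta)$ for every $J\in\partial_B\Phi(\zeta)$, by continuity. So we can take $J_k\in\partial_B\Phi(\zeta^k)$ in (11), and the limit lies in $\partial_B\Phi(0)$. □

By a *barrier* we mean a convex $C^2$ function $f$ on $\operatorname{int}K$ that tends to $+\infty$ at each boundary point and satisfies $-\nabla f\in K^*$. This includes all logarithmically homogeneous self-concordant barriers.

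**Theorem 4.2** *For a proper cone $K$, the following statements are equivalent.*

*(a) $K$ is symmetric.*

*(b) Some locally Lipschitz C-function $\Phi$ with $\|\Phi\|^2\in C^1$ preserves strong regularity in the B-sense.*

*(c) There is a locally Lipschitz C-function $\Phi$ with $\|\Phi\|^2\in C^1$ such that, for all regular $M$ and all $q$, the mapping $x\mapsto\Phi(x,Mx+q)$ has a nonsingular Jacobian at every nonsolution where it is differentiable.*

*(d) Some C-function is a locally uniform limit of $C^1$ mappings $\Phi_j$ such that, for all $j$, all regular $M$ and all $q$, the mapping $x\mapsto\Phi_j(x,Mx+q)$ has a nonsingular Jacobian everywhere.*

*(e) There is a barrier $f$ such that $M+\nabla^2f(x)$ is nonsingular for all regular $M$ and all $x\in\operatorname{int}K$.*

**Proof.** Assume (a). Then $\Phi_\lambda$ satisfies (b) and (c), by Lemmas 3.1 and 3.2 and Theorem 3.3. Lemma 3.2 also gives (d), with $\Phi_j(x,y)=x-\pi(x-y,1/j)$. For (e), take $f=-\frac1r\log\det$. Its Hessian at $x=\sum x_ic_i$ is $G^2$, where $G$ is the automorphism with $a_i=x_i^{-1/2}$. With $P=(I+G^2)^{-1}$, the matrix $P(M+G^2)=I-P+PM$ is nonsingular by Lemma 3.2.

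For the converses, fix $(p,w)\in\operatorname{int}K^*\times\operatorname{int}K$. By Theorem 2.6, it suffices to place this point in an admissible subspace. Recall that row spaces of safe matrices are admissible.

*Case (b).* Taking $F(x)=Mx$ shows that every element of $\partial_B\Phi(0)$ is safe. Apply Lemma 4.1(b).

*Case (c).* Taking $q=y-Mx$ shows that $\Phi'(x,y)$ is safe wherever it exists outside $\Gamma$. The proof of Lemma 4.1 gives a point $\zeta$ and a number $k$ with $\nabla\psi(\zeta)=-(p,w)/k\neq0$. In particular, $\zeta\notin\Gamma$. By Rademacher's theorem, $\zeta$ is a limit of points at which $\Phi$ is differentiable. The row spaces there are admissible and contain the respective gradients of $\psi$. A cluster point of these subspaces is admissible and contains $(p,w)$.

*Case (d).* All Jacobians of all $\Phi_j$ are safe. Let $\Phi$ be the limit. By compactness, there is $t>0$ such that $\ell+t\|\Phi\|^2$ is positive on the unit sphere. For large $j$, the function $\ell+t\|\Phi_j\|^2$ is then larger on the sphere than at the origin. It has a minimizer $\zeta$ inside the ball, and $(p,w)\in\operatorname{row}\Phi_j'(\zeta)$.

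*Case (e).* All matrices $(\nabla^2f(x),I)$ are safe. For some $c>0$ we have

$$p^Tx-w^T\nabla f(x)\ge c\,(\|x\|+\|\nabla f(x)\|).$$

By convexity, $\|\nabla f\|\to\infty$ at the boundary. The left side therefore attains its minimum on $\operatorname{int}K$. At a minimizer, $p=\nabla^2f(x)w$, so $(p,w)\in\operatorname{row}(\nabla^2f(x),I)$. □

Clarke's generalized Jacobian is convex, and this forces much more.

**Theorem 4.3** *A proper cone has a locally Lipschitz C-function that preserves strong regularity in Clarke's sense if and only if it is simplicial.*

**Proof.** On the orthant, apply $\varphi_\lambda$ componentwise. Its generalized Jacobian consists of diagonal pairs $(D_a,D_b)$ as described in [14, Propositions 2.5 and 2.6]. The proof of [14, Theorem 2.8] shows that $D_a+D_bF'(x^*)$ is nonsingular for each such pair if $x^*$ is R-regular. R-regularity is equivalent to strong regularity [21].

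Conversely, let $\Phi$ preserve strong regularity in Clarke's sense. Then $\mathcal D:=\partial\Phi(0)$ is a compact convex set of safe matrices. By Lemma 4.1(a) and Proposition 2.5, each $(p,w)\in\operatorname{int}K^*\times\operatorname{int}K$ yields an element $(A,B)\in\mathcal D$ with nonsingular blocks such that $H=A^TB^{-T}$ satisfies (4).

*Step 1: Two special elements of $\mathcal D$.* Apply this to $(\varepsilon p,w)$, and call the resulting matrix $H_\varepsilon$. Choose $\delta>0$ with $w\pm\delta u\in K$ for all unit vectors $u$. Then $\varepsilon p\pm\delta H_\varepsilon u\in K^*$. Since $K^*$ is pointed, $H_\varepsilon\to0$ as $\varepsilon\to0$. By compactness, $\mathcal D$ contains a matrix $(0,B_0)$. Using $(p,\varepsilon w)$ instead, we find $(A_0,0)\in\mathcal D$. Both $A_0$ and $B_0$ are nonsingular, because safe matrices have rank $n$.

*Step 2: Extreme rays.* Let $(A,B)\in\mathcal D$ have nonsingular blocks. By convexity, $(A,B+tB_0)$ is safe for all $t\ge0$. Thus (5) gives

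$$(B+tB_0)K^*=AK\qquad\text{for all small }t\ge0.$$

Let $y$ generate an extreme ray of $K^*$. For small $t>0$, the vector $(B+tB_0)y$ generates an extreme ray of $AK$. It is also the midpoint of $By$ and $(B+2tB_0)y$, both of which lie in $AK$. Hence $By$ is parallel to $B_0y$. In the same way, $Ax$ is parallel to $A_0x$ whenever $x$ generates an extreme ray of $K$.

For such an $x$, the vector $y=B^{-1}Ax=H^Tx$ generates an extreme ray of $K^*$. It follows that $H^Tx$ is parallel to $B_0^{-1}A_0x$, which does not depend on $(A,B)$.

*Step 3: Conclusion.* Fix $w$, and let $H,H'$ belong to $p,p'\in\operatorname{int}K^*$. By Step 2, $\Lambda:=H^{-T}(H')^T$ is an automorphism of $K$ that fixes every extreme ray. Moreover $\Lambda^Tp=p'$.

Choose coordinates in which all unit coordinate vectors generate extreme rays of $K$. Then $K^*\subset\mathbb R^n_+$, and $\Lambda=\operatorname{diag}(p_i'/p_i)$. Letting $p'$ vary, we see that the positive diagonal automorphisms of $K$ include all diagonal matrices near $I$. As they form a group, they include all positive diagonal matrices. Therefore $K^*=\mathbb R^n_+$. □

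Finally, we allow auxiliary variables such as multipliers. For a closed convex set $X$, let $\Gamma_X$ consist of the pairs $(x,y)$ such that $x\in X$ and $-y$ is normal to $X$ at $x$. The variational inequality over $X$ is $(x,F(x))\in\Gamma_X$, with strong regularity defined as before.

A *lifted reformulation* is a locally Lipschitz mapping $\Phi:\mathbb R^{2n+m}\to\mathbb R^{n+m}$ whose zero set projects onto $\Gamma_X$. It *preserves strong regularity in Clarke's sense* if, for every $F$, all generalized Jacobians of $(\Phi(x,y,\eta),F(x)-y)$ are nonsingular at each zero whose $x$-component is strongly regular.

**Theorem 4.4** *A proper cone with such a lifted reformulation is symmetric. A full-dimensional polytope has such a lifted reformulation if and only if it is simple.*

**Proof.** Let $X=K$, and choose $\bar\eta$ with $\Phi(0,0,\bar\eta)=0$. For every $(A,B,C)\in\partial\Phi(0,0,\bar\eta)$ and every regular $M$, the square matrix $(A+BM,\,C)$ is nonsingular.

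The point $(0,0,\bar\eta)$ minimizes $\ell$ subject to $\Phi=0$. All generalized Jacobians there have full rank, so the multiplier rule [5, Theorems 6.1.1 and 2.6.6] gives such a triple and a vector $\xi$ with

$$A^T\xi=p,\qquad B^T\xi=w,\qquad C^T\xi=0.$$

Let the rows of $W\in\mathbb R^{n\times(n+m)}$ form a basis of $\ker C^T$. Then $(WA,WB)$ is safe and its row space contains $(p,w)$. By Theorem 2.6, $K$ is symmetric.

This argument is local. At a vertex $v$ of a polytope, it applies to the tangent cone with $F(x)=M(x-v)$. That cone is therefore symmetric and polyhedral. The identity component of its automorphism group fixes each of the finitely many extreme rays, and its transpose is transitive on the interior of the dual cone. As in Step 3 above, the cone is simplicial. So the polytope is simple.

Conversely, let $a_i^Tx\le b_i$ be an irredundant description of a simple polytope. Use the KKT reformulation, cf. [6],

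$$\Phi(x,y,\eta)=\Big(y+\sum_i\eta_ia_i,\ \big(\varphi_\lambda(b_i-a_i^Tx,\eta_i)\big)_i\Big).$$

At a solution the active $a_i$ are linearly independent, so their slacks can be completed to affine coordinates. In the homogeneous Newton system, the multiplier increments of inactive constraints vanish. Eliminating the other multiplier increments and that of $y$ leaves the system in the proof of [14, Theorem 2.8], with the unconstrained coordinates included in the index set $\alpha$ used there. Strong regularity gives the required Schur complement condition [21], so only the zero solution exists. □

## 5 Examples

**Example 5.1** Let $K=\{u\in\mathbb R^3\mid u_1\ge\sqrt{u_2^2+u_3^2}\}$ and

$$M=\begin{pmatrix}-5/6&1&0\\-1&1&0\\0&0&1\end{pmatrix}.$$

Here $\det M=1/6$ and $u^TMu=-\frac56u_1^2+u_2^2+u_3^2$. By Lemmas 2.1 and 2.2, $N_M$ is a Lipschitz homeomorphism.

The set $\partial_B\Pi(0)$ contains $I$ and the orthogonal projectors $P_\pm$ onto the lines through $(1,0,\pm1)$. Hence

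$$P=\tfrac12I+\tfrac14(P_++P_-)=\operatorname{diag}(\tfrac34,\tfrac12,\tfrac34)\in\partial\Pi(0).$$

The matrix $MP+I-P\in\partial N_M(0)$ annihilates $(4,3,0)^T$.

**Example 5.2** Let $K$ be symmetric but not simplicial, let $\lambda\in(0,4)$, and put $\alpha=\lambda/2-1$. The usual extension of (1) is

$$\hat\Phi(x,y)=\sqrt{x^2+y^2+2\alpha\,x\circ y}-x-y.$$

We show that it does not preserve strong regularity even in the B-sense.

Choose a frame with $V_{12}\ne0$, and let $x=\sum x_ic_i$ and $y=\sum y_ic_i$ have positive eigenvalues. Put

$$g_i=\sqrt{x_i^2+y_i^2+2\alpha x_iy_i},\qquad a_i=g_i-x_i-\alpha y_i>0,\qquad b_i=g_i-y_i-\alpha x_i>0.$$

Then $\hat\Phi$ is smooth near $(x,y)$. Its partial derivatives $A$ and $B$ multiply $V_{ij}$ by $-(a_i+a_j)/(g_i+g_j)$ and $-(b_i+b_j)/(g_i+g_j)$, respectively. So $B^{-1}A$ has the multipliers $t_{ij}=(a_i+a_j)/(b_i+b_j)$.

For $u\in V_{12}$ and $\sigma_1,\sigma_2\ge0$, the element $\sigma_1c_1+\sigma_2c_2+u$ lies in $K$ exactly when $\sigma_1\sigma_2\ge\frac12\operatorname{tr}(u^2)$. By (5), safety therefore requires $t_{12}^2=t_{11}t_{22}$.

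Take $x_1=x_2=y_2=1$ and $y_1$ small, so that $t_{11}\ne t_{22}$. Multiplying $(x_1,y_1)$ by a positive number changes $t_{12}$ but leaves $t_{11}$ and $t_{22}$ fixed. Hence, for some $(x,y)$, there is a regular $M$ for which $A+BM$ is singular. By positive homogeneity, $(A,B)\in\partial_B\hat\Phi(0)$, which proves the claim.

On $K\times K$ the failure occurs without slack variables. The origin is strongly regular for $F(x,x')=(Mx+x',x')$. At the point $(x,y-Mx)$, each element of the B-subdifferential of $(\hat\Phi(x,Mx+x'),\hat\Phi(x',x'))$ is block triangular with the singular diagonal block $A+BM$. By homogeneity, these elements also belong to the B-subdifferential at the origin.

## 6 Concluding Remarks

Three requirements on a locally Lipschitz C-function lead to three classes of proper cones. Preservation of strong regularity in the B-sense is possible on all of them. Adding a smooth merit function leaves exactly the symmetric cones. Preservation in Clarke's sense leaves exactly the simplicial cones. In particular, no C-function for the exponential cone has the first two properties together, and none for the cone of positive semidefinite matrices of order at least two has the third.

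The impossibility statements concern reformulations chosen independently of $F$, and their proofs use nonmonotone mappings. They do not conflict with the positive results for monotone problems or for KKT systems under second-order conditions.

We have not tested the operator (7) numerically. We also leave open whether auxiliary variables make preservation in Clarke's sense possible on nonsimplicial symmetric cones.

## References

[1] S. Bi, S. Pan and J.-S. Chen: *Nonsingularity conditions for the Fischer–Burmeister system of nonlinear SDPs.* SIAM Journal on Optimization 21, 2011, pp. 1392–1417.

[2] N. Bourbaki: *Lie Groups and Lie Algebras, Chapters 1–3.* Springer, Berlin, 1989.

[3] J.-S. Chen and S. Pan: *A one-parametric class of merit functions for the second-order cone complementarity problem.* Computational Optimization and Applications 45, 2010, pp. 581–606.

[4] C.B. Chua and P. Yi: *A continuation method for nonlinear complementarity problems over symmetric cones.* SIAM Journal on Optimization 20, 2010, pp. 2560–2583.

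[5] F.H. Clarke: *Optimization and Nonsmooth Analysis.* Wiley, New York, 1983.

[6] F. Facchinei, A. Fischer and C. Kanzow: *Regularity properties of a semismooth reformulation of variational inequalities.* SIAM Journal on Optimization 8, 1998, pp. 850–869.

[7] J. Faraut and A. Korányi: *Analysis on Symmetric Cones.* Oxford University Press, Oxford, 1994.

[8] A. Fischer: *A special Newton-type optimization method.* Optimization 24, 1992, pp. 269–284.

[9] M. Fukushima, Z.-Q. Luo and P. Tseng: *Smoothing functions for second-order-cone complementarity problems.* SIAM Journal on Optimization 12, 2002, pp. 436–460.

[10] M.S. Gowda and R. Sznajder: *Automorphism invariance of P- and GUS-properties of linear transformations on Euclidean Jordan algebras.* Mathematics of Operations Research 31, 2006, pp. 109–123.

[11] M.S. Gowda, R. Sznajder and J. Tao: *Some P-properties for linear transformations on Euclidean Jordan algebras.* Linear Algebra and its Applications 393, 2004, pp. 203–232.

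[12] O. Güler: *Barrier functions in interior point methods.* Mathematics of Operations Research 21, 1996, pp. 860–885.

[13] L.T.K. Hien and C.B. Chua: *A global linear and local superlinear/quadratic inexact non-interior continuation method for variational inequalities.* arXiv:1802.02563, 2018.

[14] C. Kanzow and H. Kleinmichel: *A new class of semismooth Newton-type methods for nonlinear complementarity problems.* Computational Optimization and Applications 11, 1998, pp. 227–251.

[15] B. Kummer: *Lipschitzian inverse functions, directional derivatives, and applications in $C^{1,1}$ optimization.* Journal of Optimization Theory and Applications 70, 1991, pp. 561–582.

[16] G.D. Mostow: *Self-adjoint groups.* Annals of Mathematics 62, 1955, pp. 44–55.

[17] Yu.E. Nesterov and M.J. Todd: *Self-scaled barriers and interior-point methods for convex programming.* Mathematics of Operations Research 22, 1997, pp. 1–42.

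[18] J.-S. Pang, D. Sun and J. Sun: *Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems.* Mathematics of Operations Research 28, 2003, pp. 39–63.

[19] J.-M. Peng: *Equivalence of variational inequality problems to unconstrained minimization.* Mathematical Programming 78, 1997, pp. 347–355.

[20] L. Qi, D. Sun and G. Zhou: *A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities.* Mathematical Programming 87, 2000, pp. 1–35.

[21] S.M. Robinson: *Strongly regular generalized equations.* Mathematics of Operations Research 5, 1980, pp. 43–62.

[22] S.M. Robinson: *Normal maps induced by linear transformations.* Mathematics of Operations Research 17, 1992, pp. 691–714.

[23] D. Sun: *The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications.* Mathematics of Operations Research 31, 2006, pp. 761–776.

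[24] D. Sun and J. Sun: *Löwner's operator and spectral functions in Euclidean Jordan algebras.* Mathematics of Operations Research 33, 2008, pp. 421–445.
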